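# The overlap limit of modularity maximization in block models with many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity maximization divides a network into disjoint clusters, although communities often overlap. We determine what it returns on a stochastic block model with many communities, large average degree, and overlaps spread evenly over the pairs of communities. When every node has at most two memberships, we obtain the limit of the maximum modularity and characterize all nearly optimal partitions. Each of them ranks the communities and gives a shared node to the higher-ranked one. If the overlapping nodes carry a fraction $\beta>1/2$ of the total degree, then a fraction $1-1/(2\beta)$ of the communities, weighted by degree, are merged into one giant cluster. For $\beta\le 1/2$ there is no giant cluster. The threshold is the same at every fixed noise level, including zero. When the number of memberships per node is bounded and at least $s$, at most a fraction $2/s$ of the communities survive.

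## I. Introduction

Modularity [1] is one of the most widely used objectives for community detection. The leading-eigenvector method [2] maximizes a relaxation of it, and the Louvain method [3] maximizes it greedily. For a graph with $N$ nodes, $m$ edges, adjacency matrix $A$ and degrees $d_i$, the modularity of a labeling $h:\{1,\dots,N\}\to\{0,1,2,\dots\}$ is

$$Q(h)=\frac1{2m}\sum_{i,j}\Big(A_{ij}-\gamma\frac{d_id_j}{2m}\Big)\mathbb 1\{h(i)=h(j)\}.\tag{1}$$

Here $\gamma$ is the resolution parameter [4], and standard modularity has $\gamma=1$. We call the parts of $h$ *clusters* and reserve the word *community* for the planted structure. The number of clusters is unrestricted.

Clusters are disjoint, whereas communities need not be. Noguchi and Kawamoto [5] asked by what mechanism a method for disjoint communities deteriorates when the communities overlap. Their replica calculation, for two communities in a sparse graph, describes how overlap drives the leading eigenvalue of the modularity matrix into the bulk. That mechanism relies on the randomness of a sparse graph. It leaves open whether the objective itself is sound when the edges are plentiful and the maximization is exact.

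We show that it is not. Consider many communities, a large average degree, evenly spread overlaps and at most two memberships per node. Then standard modularity has a phase transition at the point where the shared part of a community outweighs its exclusive part. Beyond this *overlap limit*, every nearly optimal partition merges an explicit fraction of the communities into one giant cluster. We solve this problem for every resolution above a trivial lower bound. For any bounded number of memberships we bound the fraction of surviving communities.

Earlier studies of modularity maximizers mostly concern disjoint communities. Bickel and Chen [6] proved consistency on suitable block models, and Bhamidi *et al.* [7] extended this to nearly optimal partitions of the symmetric model. Kamiński *et al.* [8] studied a benchmark with many disjoint communities. The known defects include the resolution limit [9,10] and the abundance of nearly optimal partitions [11]. The closest work with overlap is that of Rybarczyk [12], who found parameter ranges in which modularity does or does not reveal the communities of a random intersection graph; see also the survey [13]. To our knowledge, neither the limiting value nor the maximizers were known when many communities overlap in a constant fraction of their members.

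The analysis uses several classical ideas. Cut-norm concentration, as in Ref. [14], removes the randomness of the edges. What remains is a many-color relative of the Ahlswede–Katona problem on sums of squared degrees [15]. We solve it by deleting communities in a suitable order and applying a routing argument [16] to those that are left. The counting behind the ranking is that of Border's inequality for auctions [17], and the ranking rule itself is min-wise hashing [18].

Section II defines the model, Sec. III states the theorems, and Sec. IV interprets them. Section V is a summary. The proofs are in the appendices.

## II. Overlapping stochastic block model

### A. Model with many communities

There are $K$ communities. Node $i$ belongs to a set $S_i\subseteq[K]$ of them, where $s_i=|S_i|$ satisfies $1\le s_i\le\bar s$. It has a weight $\theta_i>0$, with $\sum_i\theta_i=1$. The membership vectors and the community weights are

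$$\pi_{ik}=\frac{\mathbb 1\{k\in S_i\}}{s_i},\qquad v_k=\sum_i\theta_i\pi_{ik}>0 .$$

We write $\theta(U)$ and $v(R)$ for the weights of a set of nodes and a set of communities. Fractions always refer to these weights.

In our stochastic block model (SBM), distinct nodes are joined independently with probability

$$P_{ij}=\bar cN\theta_i\theta_j\Big(\eta\sum_k\frac{\pi_{ik}\pi_{jk}}{v_k}+1-\eta\Big).\tag{2}$$

We require $P_{ij}\le1$ for $i\ne j$, and that the same formula gives $P_{ii}\le\bar s$. Since $\sum_jP_{ij}=\bar cN\theta_i$, the weights are normalized expected degrees and $\bar c$ is the average degree, up to the diagonal terms. A fraction $\eta\in(0,1]$ of the edges is generated inside communities, and the rest is noise. The model is of the mixed-membership type [19,20]. Appendix D relates it to that of Ref. [5].

### B. Evenly spread overlaps

The overlap of two communities is measured by

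$$H_{kl}=\sum_{i:\ k,l\in S_i}\frac{\theta_i}{s_i(s_i-1)}\quad(k\neq l),\qquad H_{kk}=0 .$$

The entries of $H$ sum to the weight of the nodes with $s_i\ge2$. For a matrix $X$, let $\|X\|_\square$ be the maximum of $|f^\top Xf'|$ over vectors with entries in $[-1,1]$. Fix $\beta\in(0,1]$ and put

$$\delta=\|H-\beta vv^\top\|_\square,\qquad \alpha=\frac{\beta}{1-\beta}\in(0,\infty].\tag{3}$$

The overlaps are *evenly spread* if $\delta\to0$. Then $\beta$ is the limiting weight of the overlapping nodes, and $\alpha$ is the ratio of the shared part of a typical community to its exclusive part. Taking $f$ and $f'$ to be the indicator of $k$ gives

$$\max_kv_k\le\sqrt{\delta/\beta},\tag{4}$$

so $K\to\infty$. Communities may have unequal weights. Uniformly random memberships give evenly spread overlaps under the mild conditions of Appendix D.

**Standing assumptions.** We consider a sequence of models with $\delta\to0$ and $\bar c\to\infty$, in which $\beta$, $\eta$, $\bar s$ and $\gamma>1-\eta$ are fixed. Constants in $O(\cdot)$ depend only on the fixed parameters. The effective resolution is

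$$\lambda=1+\frac{\gamma-1}{\eta}>0 .$$

For standard modularity, $\lambda=1$ at every noise level.

### C. Ranked partitions

A sequence of partitions is *nearly optimal* if $Q(h)\ge\max Q-o(1)$. A family of clusters is *small* if the largest weight in it tends to zero.

Given an ordering of the communities, let $t_k$ be the total weight of the communities before $k$, and let $k(i)$ be the first community in $S_i$. A partition is *ranked with cutoff $r$* if, for some ordering and some labels $a(k)\ne0$,

$$h(i)=\begin{cases}a(k(i))&\text{if }t_{k(i)}<r,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

The communities with $t_k<r$ *survive*: in turn, each takes all of its members that are still unassigned. The remaining nodes form cluster $0$.

A sequence of partitions is *asymptotically ranked with cutoff $r$* if, after renaming labels, Eq. (5) holds outside a node set of weight $o(1)$ and the clusters with nonzero labels are small. The labels $a(k)$ need not be distinct, because mergers that keep the clusters small change $Q$ only by $o(1)$ near the optimum.

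## III. Analysis of the modularity maximum

Call the graph *typical* if $\|A-P\|_\square\le6N\sqrt{\bar c}+\bar sN$. For $\bar c\ge1$ this has probability at least $1-e^{-N}$ (Appendix A). Both theorems hold under the standing assumptions, for every sequence of typical graphs. Define

$$w(z)=1-\beta+\beta z,\qquad y_\lambda=\frac12\Big(\frac1\lambda-\frac1\alpha\Big),\qquad y_*=\min\{1,\max\{0,y_\lambda\}\},$$

$$J_*=\int_{y_*}^1w(z)^2\,dz+y_*(1-\lambda y_*)\,w(y_*)^2.\tag{6}$$

**Theorem 1.** *Suppose that every node has at most two memberships.*

*(i) The maximum modularity is $\max_hQ(h)=\eta J_*+O(\delta^{1/2}+\bar c^{-1/2})$.*

*(ii) A sequence of partitions is nearly optimal if and only if it is asymptotically ranked with cutoff $1-y_*$.*

*In particular, nearly optimal partitions contain a cluster of nonvanishing weight if and only if $\alpha>\lambda$.*

The ranking persists when nodes have more memberships, and the survivors become few.

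**Theorem 2.** *Suppose that $s\le s_i\le\bar s$ for all $i$, and put*

$$r_s=\max\Big\{0,\ 1-\frac{(1-1/s)^2}{\lambda}\Big\}.$$

*Let $h$ be nearly optimal, and let $U$ be the union of any small family of its clusters. Then there are an ordering of the communities and labels $a(k)$ such that all nodes of $U$, apart from a set of weight $o(1)$, satisfy $h(i)=a(k(i))$ and $t_{k(i)}<r_s$. Outside a set of communities of weight $r_s+o(1)$, no community has more than a fraction $o(1)$ of its weight in any one cluster of the family.*

The proof of Theorem 1 rests on two inequalities. While the remaining communities have weight $y\ge y_\lambda$, some of them can be deleted at a cost of at most $w(y)^2$ per unit weight, whatever the partition is (Lemma 2). Once $y\le y_\lambda$, no partition of the remainder is better than a single cluster (Lemma 3). The two ranges meet exactly at $y_\lambda$, and ranked partitions attain both bounds.

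## IV. Accuracy of modularity maximization on the overlapping SBM

We set $\gamma=1$ unless stated otherwise. In Secs. IV A and IV B, nodes have at most two memberships.

### A. Phase diagram and the maximum modularity

Evaluating Eq. (6) gives

$$\frac{\max Q}{\eta}\longrightarrow1-\beta+\frac{\beta^2}3+\frac{(3-2\beta)\max\{0,2\beta-1\}^3}{48\beta^2}.\tag{7}$$

The transition at $\beta=1/2$, that is $\alpha=1$, is therefore of third order. The two phases are as follows.

| | $\beta\le1/2$ | $\beta>1/2$ |
|---|---|---|
| Fraction of communities that survive | $1$ | $1/(2\beta)$ |
| Weight of the giant cluster | $0$ | $(2\beta-1)/(4\beta)$ |
| Share of its weight kept by the last survivors | $1-\beta$ | $1/2$ |

A typical survivor at position $t$ keeps the share $1-\beta t$ of its weight [Eq. (C5)]. Statistically identical communities are thus reported with very different sizes, and the ranking stops where the share reaches one half. Since Theorem 1 allows any ordering, any set of communities of weight $y_*$ is lost in some nearly optimal partition.

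For $\beta=\eta=1$, Eq. (7) equals $17/48$. This is the limiting modularity of the line graphs of $D$-regular graphs with $D\to\infty$ and all nontrivial eigenvalues $o(D)$, including complete graphs (Appendix D). There the communities are cliques and there is no noise, yet half of them are lost.

The effect differs from the resolution limit [9], which concerns communities with $O(\sqrt m)$ edges. Here $K$ may grow arbitrarily slowly, so the communities can be far larger. Raising the resolution removes the giant cluster exactly when $\lambda\ge\alpha$. If every node overlaps, no fixed resolution does so.

### B. Effects of the size and density of the overlaps

Suppose that a community has $\alpha_0$ shared members for each exclusive member. Suppose also that a shared member attaches to each of its communities $g$ times as strongly as an exclusive member does. Then $\alpha=g\alpha_0$.

In Ref. [5], the size and the density of the overlap act on different parts of the spectrum. Here they act only through their product. For $g=1$ the limit is reached when one third of the nodes overlap. For $g=1/2$, which gives equal expected degrees, it is reached when one half overlap.

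The transition leaves no trace in the expected spectrum. For symmetric overlaps, the normalized expected modularity matrix has $K-1$ nonzero eigenvalues, all tending to $\eta(1-\beta/2)$. Its eigenvectors distinguish all membership sets on both sides of the transition (Appendix D).

### C. Effects of the number of memberships

Theorem 2 gives $r_s=(2s-1)/s^2<2/s$. If every node has ten memberships, for example, at least 81% of the communities have no appreciable share in any small cluster. This bound is not sharp in general. For exactly two memberships it gives $3/4$, whereas Theorem 1 gives the true value $1/2$.

## V. Summary

For many communities, large degree, evenly spread overlaps and at most two memberships per node, we determined the maximum modularity and all nearly optimal partitions. Any positive amount of overlap makes modularity impose a ranking on the communities. Beyond the overlap limit it also merges the lowest-ranked ones into a giant cluster. These are properties of the objective, so they apply to every algorithm that nearly maximizes it.

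For three or more memberships we proved the ranking and an upper bound on the surviving fraction, but we did not find the exact optimum. The theorems also do not describe the maximizers at fixed $K$ or fixed degree, or when overlaps are concentrated on a few neighboring communities.

## Appendix A: Reduction to a deterministic problem

Vectors indexed by labels have finite support. We write $|x|$ for the $\ell^1$ norm and $\|x\|$ for the Euclidean norm.

**Lemma 1.** *If $|x(k)|\le1$ and $|x'(l)|\le1$ for all $k,l$, then $\big|\sum_{k,l}X_{kl}\langle x(k),x'(l)\rangle\big|\le\|X\|_\square$.*

*Proof.* Let $\xi$ have independent uniform $\pm1$ entries. Then $f_k=\langle\xi,x(k)\rangle$ and $f'_l=\langle\xi,x'(l)\rangle$ lie in $[-1,1]$, and $\mathbb E f_kf'_l=\langle x(k),x'(l)\rangle$. ∎

For fixed sign vectors $f,f'$, the quantity $f^\top(A-\mathbb EA)f'$ is a sum over $i<j$ of independent centered terms. They are bounded by $2$ and have total variance at most $2\bar cN$. For $\bar c\ge1$, Bernstein's inequality shows that the sum exceeds $6N\sqrt{\bar c}$ with probability at most $e^{-3N}$. There are $4^N$ pairs of sign vectors, and the diagonal of $P$ contributes at most $\bar sN$. Hence the graph is typical with probability at least $1-e^{-N}$.

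For a partition $h$, define the share of community $k$ in cluster $a$, the weight of that cluster, and an objective:

$$\phi_a(k)=\frac1{v_k}\sum_{i:\,h(i)=a}\theta_i\pi_{ik},\qquad\mu_a=\sum_kv_k\phi_a(k),$$

$$J_\lambda(h)=\sum_kv_k\|\phi(k)\|^2-\lambda\|\mu\|^2.\tag{A1}$$

In a typical graph, $\sum_i|d_i/(\bar cN)-\theta_i|=O(\bar c^{-1/2})$, and so $2m/(\bar cN)=1+O(\bar c^{-1/2})$. Lemma 1, applied to $A-P$ and the indicator vectors of the labels, gives

$$\frac1{\bar cN}\sum_{i,j}A_{ij}\mathbb 1\{h(i)=h(j)\}=\eta\sum_kv_k\|\phi(k)\|^2+(1-\eta)\|\mu\|^2+O(\bar c^{-1/2}).$$

Therefore, uniformly over all partitions,

$$Q(h)=\eta J_\lambda(h)+O(\bar c^{-1/2}).\tag{A2}$$

It suffices to prove the theorems for $J_\lambda$. Note that relabeling nodes of total weight $\varepsilon$ changes $J_\lambda$ by $O(\varepsilon)$.

## Appendix B: Derivation of the maximum modularity

In this appendix $s_i\le2$, and $h$ and $\lambda>0$ are arbitrary. Constants depend only on $\beta$ and $\lambda$.

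### 1. Restriction to a set of communities

We separate exclusive and shared nodes by setting

$$p_a(k)=\frac1{v_k}\sum_{\substack{S_i=\{k\}\\h(i)=a}}\theta_i,\qquad e_a(k,l)=\frac12\sum_{\substack{S_i=\{k,l\}\\h(i)=a}}\theta_i\quad(k\ne l),$$

and $e(k,k)=0$. Thus $|e(k,l)|=H_{kl}$. For $R\subseteq[K]$, put

$$q^R(k)=\frac1{v_k}\sum_{l\in R}e(k,l),\qquad\phi^R(k)=p(k)+q^R(k),\qquad\mu^R=\sum_{k\in R}v_k\phi^R(k),$$

$$J^R_\lambda=\sum_{k\in R}v_k\|\phi^R(k)\|^2-\lambda\|\mu^R\|^2 .$$

This is the objective restricted to the nodes with $S_i\subseteq R$, and $J_\lambda^{[K]}=J_\lambda$. Equation (3) and the identity $|p(k)|=1-|q^{[K]}(k)|$ give

$$\sum_kv_k\Big||q^R(k)|-\beta v(R)\Big|\le\delta,\qquad\sum_kv_k\Big||p(k)|-(1-\beta)\Big|\le\delta.\tag{B1}$$

In particular, $|\phi^R(k)|$ equals $w(v(R))$ up to an average error of $2\delta$.

### 2. Deleting communities

**Lemma 2.** *Let $y=v(R)\ge y_\lambda$ and $M(k)=\max_a\{\phi^R_a(k)-2\lambda\mu_a^R\}$. Suppose that $B\subseteq R$ satisfies $M(k)\ge M(l)$ for all $k\in B$ and $l\in R\setminus B$. Then, with $\tau=v(B)$,*

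$$J_\lambda^R-J_\lambda^{R\setminus B}\le\tau\,w(y)^2+O(\tau^2+\delta).$$

*Proof.* Write $R'=R\setminus B$, $\phi=\phi^R$ and $\mu=\mu^R$. For $l\in R'$ we have $\phi^{R'}(l)=\phi(l)-q^B(l)$, so

$$\|\phi(l)\|^2-\|\phi^{R'}(l)\|^2\le2\langle\phi(l),q^B(l)\rangle .$$

The vector $\Delta=\mu-\mu^{R'}$ equals $\sum_{k\in B}v_k[\phi(k)+q^{R'}(k)]$. Hence $|\Delta|\le2\tau$, and $\Delta\ge\sum_{k\in B}v_k[p(k)+2q^{R'}(k)]$ entrywise. Using $\|\mu\|^2-\|\mu^{R'}\|^2=2\langle\mu,\Delta\rangle-\|\Delta\|^2$, we obtain

$$J^R_\lambda-J_\lambda^{R'}\le\sum_{k\in B}v_k\Big[\|\phi(k)\|^2+2X(k)-2\lambda\langle\mu,p(k)\rangle\Big]+4\lambda\tau^2,\tag{B2}$$

where $X(k)=v_k^{-1}\sum_{l\in R'}\langle e(k,l),\phi(l)-2\lambda\mu\rangle$.

Fix $k\in B$. Let $a=a(k)$ attain $M(k)$, and abbreviate $x=\phi_a(k)$, $p=p(k)$ and $q=q^{R'}(k)$. Unused labels are allowed in the maximum, so $M(k)\ge0$ and $x\ge2\lambda\mu_a$. For $b\ne a$ and $l\in R'$, the choice of $B$ gives

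$$\phi_b(l)-2\lambda\mu_b\le M(k)=x-2\lambda\mu_a .$$

For the label $a$ itself we use $e_a(k,l)\le H_{kl}$. With $Y(k)=v_k^{-1}\sum_{l\in R}H_{kl}\phi_a(l)$, this yields

$$\begin{aligned}X(k)&\le(|q|-q_a)(x-2\lambda\mu_a)+Y(k)-2\lambda\mu_aq_a\\&=x(|q|-q_a)+Y(k)-2\lambda\mu_a|q| .\end{aligned}$$

Since $\lambda\mu_a\le x$, we also have

$$-\lambda\langle\mu,p\rangle\le-\lambda\mu_ap_a\le x(|p|-p_a)-\lambda\mu_a|p| .$$

Let $x'=|\phi(k)|-x$. Then $\|\phi(k)\|^2\le x^2+x'^2$ and $(|q|-q_a)+(|p|-p_a)\le x'$. Because $x^2+x'^2+2xx'=|\phi(k)|^2$, the bracket in Eq. (B2) is at most

$$|\phi(k)|^2+2Y(k)-2\lambda\mu_{a(k)}\big(|p|+2|q|\big).$$

We now sum over $B$. Lemma 1, applied to $H-\beta vv^\top$, gives $\sum_Bv_kY(k)\le\beta\sum_Bv_k\mu_{a(k)}+\delta$. Together with Eq. (B1), this shows that

$$J^R_\lambda-J^{R'}_\lambda\le\tau w(y)^2+2\big[\beta-\lambda(1-\beta+2\beta y)\big]\sum_{k\in B}v_k\mu_{a(k)}+O(\tau^2+\delta).$$

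The square bracket equals $2\lambda\beta(y_\lambda-y)\le0$. ∎

### 3. The remaining communities

**Lemma 3.** *If $y=v(R)\le y_\lambda$, then $J^R_\lambda\le y(1-\lambda y)w(y)^2+O(\delta)$.*

*Proof.* We drop the superscript $R$, write $w=w(y)$, and take sums over $R$. For nonnegative vectors, define the bilinear form

$$\chi(x,x')=\sum_{a\ne a'}x_ax'_{a'}=|x||x'|-\langle x,x'\rangle .$$

Let $\Gamma=\sum_kv_k\chi(\phi(k),\phi(k))$. By Eq. (B1),

$$J^R_\lambda=yw^2-\lambda y^2w^2-\Gamma+\lambda\chi(\mu,\mu)+O(\delta).$$

It remains to show that $\lambda\chi(\mu,\mu)\le\Gamma+O(\delta)$.

Multiply $\mathbb 1\{a\ne a'\}\le\mathbb 1\{a\ne b\}+\mathbb 1\{b\ne a'\}$ by $x_ax'_{a'}z_b$ and sum over the labels. This gives

$$|z|\,\chi(x,x')\le|x'|\,\chi(x,z)+|x|\,\chi(z,x').\tag{B3}$$

Put $\Gamma_1=\sum_kv_k\chi(p(k),q(k))$ and $\Gamma_2=\sum_kv_k\chi(q(k),q(k))$, so that $\Gamma\ge2\Gamma_1+\Gamma_2$.

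First take $(x,x',z)=(\phi(k),\phi(l),e(k,l))$ in Eq. (B3) and sum over $k,l$. By Lemma 1, the left side is $\beta\chi(\mu,\mu)+O(\delta)$. The right side is $2\sum_{k,l}|\phi(l)|\chi(\phi(k),e(k,l))$. Replacing $|\phi(l)|$ by $w$ costs $O(\delta)$, because $\chi(\phi(k),e(k,l))\le H_{kl}$ and $\sum_kH_{kl}\le v_l$. Thus

$$\beta\chi(\mu,\mu)\le2w(\Gamma_1+\Gamma_2)+O(\delta).$$

Next take $(x,x',z)=(q(k),q(k),p(k))$, multiply by $v_k$ and sum. By Eq. (B1),

$$(1-\beta)\Gamma_2\le2\beta y\,\Gamma_1+O(\delta).$$

Now $(w+\beta y)(2\Gamma_1+\Gamma_2)-2w(\Gamma_1+\Gamma_2)=2\beta y\Gamma_1-(1-\beta)\Gamma_2$. The last two displays therefore give

$$\beta\chi(\mu,\mu)\le(w+\beta y)\Gamma+O(\delta).$$

The hypothesis $y\le y_\lambda$ is equivalent to $\lambda(w+\beta y)\le\beta$, and the claim follows. ∎

### 4. Upper bound

For $0\le z\le y\le1$, let

$$F_\lambda(y,z)=\int_z^yw(x)^2dx+z(1-\lambda z)w(z)^2 .$$

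Then $\partial_zF_\lambda=4\lambda\beta\,z\,w(z)(y_\lambda-z)$. The maximum over $z$, denoted by $\Psi_\lambda(y)$, is attained at $z_\lambda(y)=\min\{y,\max\{0,y_\lambda\}\}$. In particular, $\Psi_\lambda(1)=J_*$.

Start from any set $R$ of weight $y$, and repeat the following step while the current set is nonempty and has weight greater than $y_\lambda$. Compute $M$ for the current set. Then delete communities in decreasing order of $M$ until the deleted weight reaches $\sqrt\delta$ or nothing remains.

By Eq. (4), each step deletes weight $O(\sqrt\delta)$, and there are at most $1+\delta^{-1/2}$ steps. The final set $C$ has weight $z_\lambda(y)+O(\sqrt\delta)$. Summing Lemma 2 over the steps gives

$$J^R_\lambda\le J^C_\lambda+\int_{v(C)}^yw(x)^2dx+O(\sqrt\delta).\tag{B4}$$

Either $C$ is empty or Lemma 3 applies to it. In both cases,

$$J^R_\lambda\le\Psi_\lambda(v(R))+O(\sqrt\delta).\tag{B5}$$

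### 5. Lower bound

For every set $T$ of communities,

$$\sum_{i:\,S_i\cap T\ne\emptyset}\frac{\theta_i}{s_i}=v(T)-\frac12\sum_{k,l\in T}H_{kl}=\int_0^{v(T)}(1-\beta t)\,dt+O(\delta).\tag{B6}$$

Given an ordering, we identify a sequence $(u_k)$ with the step function on $[0,1)$ that equals $u_k$ on $[t_k,t_k+v_k)$. Put $r=1-y_*$ and

$$u_*(t)=(1-\beta t)\mathbb 1\{t<r\},\qquad\text{so that}\quad\int u_*^2=\int_{y_*}^1w^2 .$$

We will use the following fact. If $\int_0^tf\le\varepsilon$ for all $t\in[0,1]$, and $u:[0,1)\to[0,1]$ is nonincreasing, then

$$\int uf\le\varepsilon.\tag{B7}$$

Indeed, $u=\int_0^1\mathbb 1\{u>x\}\,dx$, and each set $\{u>x\}$ is an initial interval.

Let $h$ be ranked with cutoff $r$, and let $T$ be the set of survivors. Define $\hat u_k=v_k^{-1}\sum_{i:\,k(i)=k}\theta_i/s_i$ on $T$, and $\hat u_k=0$ elsewhere. Equations (4) and (B6) give $\int_0^t(u_*-\hat u)=O(\sqrt\delta)$ uniformly in $t$. By Eq. (B7),

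$$\int\hat u^2\ge2\int\hat uu_*-\int u_*^2\ge\int u_*^2-O(\sqrt\delta).$$

For $k\in T$ we have $\phi_{a(k)}(k)\ge\hat u_k$. Cluster $0$ consists of the nodes with $S_i\cap T=\emptyset$. By Eq. (B1), it contributes $y_*(1-\lambda y_*)w(y_*)^2+O(\sqrt\delta)$ to $J_\lambda$. Hence

$$J_\lambda(h)\ge J_*-\lambda\max_{a\ne0}\mu_a-O(\sqrt\delta).\tag{B8}$$

If the labels $a(k)$ are distinct, then $\mu_{a(k)}\le2v_k=O(\sqrt\delta)$. Equations (A2), (B5) and (B8) thus prove Theorem 1(i). They also prove the "if" part of Theorem 1(ii), since relabeling weight $o(1)$ changes $J_\lambda$ by $o(1)$.

## Appendix C: Derivation of the structure of nearly optimal partitions

### 1. Small clusters are ranked

Here we assume only that $s_i\le\bar s$. Let $h$ be nearly optimal. Let $\mathcal L$ be the label set of a small family of its clusters, and let $U$ be their union. By adding an unused label we may assume that $\mathcal L\neq\emptyset$. Note that $\sum_{a\in\mathcal L}\mu_a^2=o(1)$.

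Let $u_k=\max_{a\in\mathcal L}\phi_a(k)$, let $a(k)\in\mathcal L$ attain the maximum, and order the communities by decreasing $u_k$. Form a partition $\hat h$ by giving each set $\{i\in U:k(i)=k\}$ its own new label and leaving the other nodes unchanged. Put

$$\hat u_k=\frac1{v_k}\sum_{i\in U:\,k(i)=k}\frac{\theta_i}{s_i},\qquad I=\sum_kv_k\sum_{a\in\mathcal L}\phi_a(k)^2 .$$

Let $\hat I$ be the corresponding sum over the new labels of $\hat h$.

**Lemma 4.** *(a) The partition $\hat h$ is nearly optimal, and $\int(u-\hat u)^2=o(1)$. The four numbers $I$, $\hat I$, $\int u^2$ and $\int\hat u^2$ differ by $o(1)$.*

*(b) Apart from a set of weight $o(1)$, every $i\in U$ satisfies $h(i)=a(k(i))$.*

*Proof.* For $i\in U$, let $\varepsilon_i$ be the second largest of the numbers $\phi_{h(i)}(k)$ with $k\in S_i$. Set $\varepsilon_i=0$ if $s_i=1$. By Lemma 1,

$$\frac1{\bar s^2}\sum_{i\in U}\theta_i\varepsilon_i^2\le\sum_{k,l}H_{kl}\sum_{a\in\mathcal L}\phi_a(k)\phi_a(l)\le\beta\sum_{a\in\mathcal L}\mu_a^2+\delta=o(1).\tag{C1}$$

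(a) The largest of those numbers is at most $u_{k(i)}$. Consequently,

$$\int u^2\le I=\sum_{i\in U}\frac{\theta_i}{s_i}\sum_{k\in S_i}\phi_{h(i)}(k)\le\int u\hat u+\sum_{i\in U}\theta_i\varepsilon_i=\int u\hat u+o(1).$$

The new cluster of $k$ has weight at most $\bar sv_k=o(1)$, so $J_\lambda(\hat h)-J_\lambda(h)=\hat I-I+o(1)$. Near-optimality of $h$ gives

$$\int\hat u^2\le\hat I\le I+o(1).$$

Combining the two displays, $\int(u-\hat u)^2\le2I-2\int u\hat u+o(1)\le o(1)$. All the inequalities in them are therefore tight up to $o(1)$, which proves (a).

(b) For $i\in U$ and $T\subseteq[K]$, let $n_i(T)$ count the communities $k\in S_i\cap T$ with $a(k)=h(i)$. Then

$$\sum_{k\in T}v_ku_k=\sum_{i\in U}\frac{\theta_i}{s_i}n_i(T).\tag{C2}$$

Fix $\varepsilon>0$. If $n_i([K])\ge2$, then either $\varepsilon_i>\varepsilon$ or $n_i(\{k:u_k\le\varepsilon\})\ge1$. Nodes of the first kind have weight $o(1)$ by Eq. (C1). Nodes of the second kind have weight at most $\bar s\varepsilon$ by Eq. (C2). As $\varepsilon$ is arbitrary, $n_i([K])\le1$ outside a set of weight $o(1)$.

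If $T$ is an initial segment of the ordering, then (a) and Eq. (C2) give

$$\sum_{i\in U}\frac{\theta_i}{s_i}\big[\mathbb 1\{k(i)\in T\}-n_i(T)\big]=\sum_{k\in T}v_k(\hat u_k-u_k)=o(1).$$

The brackets are bounded, and they are nonnegative outside a set of weight $o(1)$. Hence the nodes $i\in U$ with $k(i)\in T$ and $n_i(T)=0$ have weight $o(1)$.

Fix $\tau>0$, and cut the ordering into at most $1+1/\tau$ consecutive intervals of weight at most $2\tau$. By Eq. (3), the nodes with two communities in the same interval have weight at most $2\bar s^2\tau+o(1)$. For any other node $i\in U$, let $T$ be the initial segment that ends with the interval containing $k(i)$. Then $S_i\cap T=\{k(i)\}$, so $n_i(T)\ge1$ means that $h(i)=a(k(i))$. Only boundedly many segments occur, so the exceptions have weight at most $2\bar s^2\tau+o(1)$. Letting $\tau\to0$ proves (b). ∎

### 2. Proof of Theorem 2

Lemma 4(b) gives the ranking. If $r_s=1$, there is nothing more to prove. Otherwise fix $r\in(r_s,1)$, and set

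$$T=\{k:t_k<r\},\qquad W=\{i\in U:k(i)\notin T\}.$$

In $\hat h$, the set $W$ is the union of the new clusters of the communities $k\notin T$. Each new cluster contributes at least $v_k\hat u_k^2$ to $\hat I$, and $\hat I=\int\hat u^2+o(1)$. The clusters that make up $W$ therefore contribute at most $\sum_{k\notin T}v_k\hat u_k^2+o(1)$ to $J_\lambda(\hat h)$.

Merge them into one cluster. No node of $W$ belongs to a community in $T$. For $k\notin T$, the share of $k$ in $W$ is $\hat u_k+\psi_k$, where $\psi_k\ge0$ and

$$\sum_{k\notin T}v_k\psi_k=\sum_{i\in W}\theta_i\Big(1-\frac1{s_i}\Big)\ge\Big(1-\frac1s\Big)\theta(W).$$

The communities outside $T$ have weight at most $1-r$. By $(\hat u_k+\psi_k)^2\ge\hat u_k^2+\psi_k^2$ and the Cauchy–Schwarz inequality, the merger increases $J_\lambda$ by at least

$$\Big[\frac{(1-1/s)^2}{1-r}-\lambda\Big]\theta(W)^2-o(1).$$

The bracket is a positive constant and $\hat h$ is nearly optimal, so $\theta(W)=o(1)$.

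The nodes with $r_s\le t_{k(i)}<r$ have weight at most $\bar s(r-r_s)+o(1)$. Letting $r\downarrow r_s$ shows that the nodes of $U$ with $t_{k(i)}\ge r_s$ have weight $o(1)$. It follows that $\int_{r_s}^1\hat u=o(1)$, and hence $\int_{r_s}^1u=o(1)$. Markov's inequality gives the last assertion of the theorem. ∎

### 3. Completion of the proof of Theorem 1

Let $s_i\le2$ and let $h$ be nearly optimal, so that $J_\lambda(h)\to J_*$.

*The giant cluster.* Let $C$ be the set left by the deletion procedure started from $[K]$. Then $v(C)\to y_*$, and Eqs. (B4) and (B5) give $J_\lambda^C\to\Psi_\lambda(y_*)$. Thus, for both $(R,y)=([K],1)$ and $(R,y)=(C,y_*)$, we have $J^R_\lambda\to\Psi_\lambda(y)$ and $z_\lambda(y)=y_*$.

Fix $\lambda'>0$ and write $z'=z_{\lambda'}(y)$. Equation (B5) at resolution $\lambda'$ gives

$$\begin{aligned}J^R_\lambda-(\lambda'-\lambda)\|\mu^R\|^2&\le F_{\lambda'}(y,z')+o(1)\\&\le\Psi_\lambda(y)-(\lambda'-\lambda)z'^2w(z')^2+o(1).\end{aligned}$$

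Hence $(\lambda'-\lambda)\big[\|\mu^R\|^2-z'^2w(z')^2\big]\ge-o(1)$. Letting $\lambda'$ approach $\lambda$ from both sides, we find

$$\|\mu\|\to\nu,\qquad\|\mu^C\|\to\nu,\qquad\text{where }\nu=y_*w(y_*).\tag{C3}$$

Moreover, $|\mu^C|$ is the weight of the node set $V_C=\{i:S_i\subseteq C\}$, and it tends to $\nu$ by Eq. (B1).

If $\nu>0$, then $\max_a\mu^C_a\ge\|\mu^C\|^2/|\mu^C|\to\nu$, and we rename a maximizing label as $0$. If $\nu=0$, we let $0$ be an unused label. In either case $\mu_0\ge\mu_0^C\to\nu$, so Eq. (C3) gives

$$\mu_0\to\nu,\qquad\sum_{a\ne0}\mu_a^2\to0.\tag{C4}$$

Thus cluster $0$ differs from $V_C$ by weight $o(1)$, and the other clusters are small.

*The other clusters.* Apply Lemma 4 to the set of all nonzero labels. By Eq. (B1), cluster $0$ contributes $y_*(1-\lambda y_*)w(y_*)^2+o(1)$ to $J_\lambda$. Subtracting this from $J_*$ gives

$$\int u^2=I+o(1)=\int u_*^2+o(1).$$

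Up to weight $o(1)$, the set $U$ consists of the nodes with a community outside $C$. Equation (B6) with $T=[K]\setminus C$ therefore gives $\int_0^1\hat u=\int_0^1u_*+o(1)$. Applied to initial segments, it also gives $\int_0^t\hat u\le\int_0^t(1-\beta x)\,dx+o(1)$. Together these imply $\int_0^t(\hat u-u_*)\le o(1)$ uniformly in $t$.

Since $u$ is nonincreasing, Lemma 4(a) and Eq. (B7) yield

$$\int u^2=\int u\hat u+o(1)\le\int uu_*+o(1).$$

As $\int u^2=\int u_*^2+o(1)$, we conclude that

$$\int(u-u_*)^2\to0,\qquad\int(\hat u-u_*)^2\to0.\tag{C5}$$

Let $T=\{k:t_k<1-y_*\}$. By Eq. (C5), the nodes of $U$ with $k(i)\notin T$ have weight $o(1)$. The sum of $\theta_i/s_i$ over the nodes of $U$ with $k(i)\in T$ is $\int u_*+o(1)$. By Eq. (B6), so is the sum over all nodes with $k(i)\in T$. Hence $U$ differs from $\{i:k(i)\in T\}$ by weight $o(1)$.

With Lemma 4(b) and Eq. (C4), this shows that $h$ is asymptotically ranked with cutoff $1-y_*$. Its cluster $0$ has limiting weight $\nu$, which is positive exactly when $\alpha>\lambda$. ∎

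## Appendix D: Examples and relationship with the two-community model

*Random memberships.* Prescribe $\theta_i=O(1/N)$ and the numbers $s_i$, with the weight of the overlapping nodes tending to $\beta$. Choose the sets $S_i$ independently and uniformly, and let $K\to\infty$ with $K\log K=o(N)$.

For sign vectors $f,f'$ with averages $\bar f,\bar f'$, both $f^\top Hf'$ and $v^\top f$ are sums of independent terms bounded by $\theta_i$. Their means are $\beta\bar f\bar f'+o(1)$ and $\bar f$. By Hoeffding's inequality and a union bound over the $4^K$ pairs, all deviations are $O(\sqrt{K/N})$ with probability tending to one. Thus $\delta\to0$ in probability. Chernoff's bound gives $v_k=(1+o(1))/K$ for all $k$ with probability tending to one, so any $\bar c=o(N/K)$ is admissible in Eq. (2).

*Line graphs.* Take a $D$-regular graph on $K$ vertices with $D\to\infty$ and all nontrivial eigenvalues $o(D)$. Let its $N=KD/2$ edges be the nodes, and let $S_i$ be the two endpoints of $i$. Set $\theta_i=1/N$, $\eta=\beta=1$ and $\bar c=2D$. Then $P_{ij}=|S_i\cap S_j|$, so the model is exactly the line graph, which is typical. The matrix $KD\,H$ is the adjacency matrix of the original graph, and the eigenvalue bound gives $\delta\to0$. Theorem 1 yields the value $17/48$ for standard modularity.

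*Expected spectrum.* Suppose that $s_i\le2$, $K\ge3$, $v_k=1/K$ and $H_{kl}=\beta/[K(K-1)]$ for $k\ne l$. Put $Z_{ik}=\sqrt{K\theta_i}\,\pi_{ik}$. The normalized expected modularity matrix has entries

$$\frac{P_{ij}/(\bar cN)-\theta_i\theta_j}{\sqrt{\theta_i\theta_j}}=\eta\Big[(ZZ^\top)_{ij}-\sqrt{\theta_i\theta_j}\Big].$$

The matrix $Z^\top Z$ has diagonal entries $1-\beta/2$ and off-diagonal entries $\beta/[2(K-1)]$. The displayed matrix therefore has one nonzero eigenvalue, $\eta\,[1-\beta K/(2K-2)]$, with multiplicity $K-1$. Its eigenvectors are $Zx$ with $\sum_kx_k=0$. After division by $\sqrt{K\theta_i}$, their entries are $\sum_k\pi_{ik}x_k$, and these distinguish nodes with different membership sets.

*Two communities.* For $K=2$ and $v_1=v_2$, Eq. (2) has the form $\boldsymbol g_i^\top\boldsymbol\rho\,\boldsymbol g_j$. Here $\boldsymbol g_i\propto\theta_i\boldsymbol\pi_i$, and the off-diagonal entries of $\boldsymbol\rho$ are $\epsilon=(1-\eta)/(1+\eta)$ times the diagonal ones. This is the propensity model in Appendix E of Ref. [5]. With $g=1/(1+\epsilon)$ in the notation of Sec. IV B, it is the overlapping SBM of that paper with overlap size $\alpha_0$ and overlap density $\sigma=2/(1+\epsilon)$. Our model extends this family to many communities.
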